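# A Short Proof of the Sum Capacity Theorem for a Class of Cyclically Symmetric Deterministic Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandemer, Vazquez-Vilar, and El Gamal found the sum capacity of a cyclically symmetric deterministic interference channel with cross-link strengths $\alpha\in[1,2]$ and $\beta\in[0,1]$, provided that $\alpha\ge2\beta$ or $\alpha\ge\beta/2+1$. Their achievability argument uses a table of eighteen codes. We give a self-contained proof of the same theorem using two schemes, both analyzed by one counting lemma for random linear codes. The proof applies to any number $K\ge3$ of user pairs.**

## I. Introduction

The capacity region of the two-pair Gaussian interference channel is known to within one bit [1], and much of its structure is already visible in the deterministic model of [2], as shown in [3]. With more pairs, interfering signals can be aligned, and fewer exact results are available. The fully symmetric channel is treated in [4]. Bandemer, Vazquez-Vilar, and El Gamal [5] studied a cyclic channel in which every receiver hears one strong and one weak interferer, and obtained its sum capacity for most parameter values.

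The difficult part of their theorem is achievability. They divide the parameter set into eighteen regions and design a pattern of data blocks, repeated blocks, and zeros for each. Each pattern is decoded by a suitable sequence of three rules. This is carried out in [5] for one region, and the other seventeen are left to the reader. The result is recovered in [6, Remark 1] from a general inner bound, but with input distributions taken from the same table. We know of no earlier proof that avoids the table.

The proof below distinguishes only whether the up-shift or the down-shift of the channel is larger. In each case we place random linear codes on intervals of signal levels, and decodability reduces to comparing rates with interval lengths. Unlike the codes of [5], ours are not explicit.

The ingredients are standard. Splitting messages into private and common parts is due to Han and Kobayashi [7], and a linear version for two pairs appears in [8]. Giving two interferers the same structured code, so that their sum can be decoded, is the method of [9], [10]. What we add is the choice of intervals and rates that covers the whole theorem with two schemes. Our converse condenses the arguments of [5] and [11], and includes proofs of the bounds that [5] takes from the two-pair case.

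## II. Channel Definition

Write $[i,j)$ for the set of integers $x$ with $i\le x<j$, and let $x^+=\max\{x,0\}$. There are $K\ge3$ user pairs, indexed modulo $K$. The parameters are a positive integer $N$ and numbers $\alpha\in[1,2]$, $\beta\in[0,1]$ such that
$$a=(\alpha-1)N,\qquad b=(1-\beta)N$$
are integers. Thus $0\le a,b\le N$.

A signal is a binary vector indexed by the *levels* $[0,2N)$, with level $0$ at the bottom. The operators $\mathbf U$ and $\mathbf D$ shift a signal up and down by one level, filling in a zero and discarding the entry that leaves this range. In each channel use, sender $k$ chooses a signal $X_k$ supported on $[0,N)$, and receiver $k$ observes the modulo-2 sum
$$Y_k=X_k+V_{k+1}+W_{k-1},\qquad V_k=\mathbf U^aX_k,\quad W_k=\mathbf D^bX_k .$$
The signal $V_k$ is supported on $[a,N+a)$ and determines $X_k$. The signal $W_k$ is supported on $[0,N-b)$ and consists of all but the lowest $b$ levels of $X_k$. For $K=3$ this is the channel of [5].

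The messages are independent, and achievable rates are defined as usual [12]. Let $R_{\rm sym}$ be the supremum of the rates achievable by all pairs simultaneously, and let $d_{\rm sym}=R_{\rm sym}/N$. Time sharing among the cyclic relabelings of a code shows that the sum capacity is $KR_{\rm sym}$. Following [5], put
$$\mathcal V(x)=\frac{1+|x-1|}{2}.$$

## III. Main Result

*Theorem 1 (Bandemer, Vazquez-Vilar, and El Gamal [5]):* For the channel of Section II, if $\alpha\ge2\beta$ or $\alpha\ge\frac\beta2+1$, then
$$d_{\rm sym}=\min\{1,\mathcal V(\alpha),\mathcal V(\beta),\mathcal V(2\beta),\mathcal V(\alpha-\beta)\}.$$

We first restate the theorem in terms of levels. Set
$$s=a+b,\qquad m=(N-s)^+,\qquad \ell=\min\{a,b,m\}.$$
Here $m$ is the number of levels on which the two interferers overlap. The conditions $\alpha\ge2\beta$ and $\alpha\ge\frac\beta2+1$ are equivalent to $m\le b$ and $m\le a$, respectively. The hypothesis is therefore
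$$m\le\max\{a,b\}.\tag{1}$$
The term $1$ in the theorem is redundant, since $\mathcal V(\alpha)\le1$. The claim is that $R_{\rm sym}$ equals
$$R^*=\min\Big\{\frac{N+a}2,\ \frac{N+b}2,\ \max\{b,N-b\},\ \frac s2+m\Big\}.\tag{2}$$
Equivalently,
$$R^*=\min\Big\{\max\{b,N-b\},\ \frac{s+m+\ell}2\Big\}.\tag{3}$$
For $m>0$, this follows by substituting $N=s+m$ in the first two terms of (2). For $m=0$, those two terms are at least $s/2$, because $a,b\le N$.

## IV. Converse Proof

Consider a code of block length $n$ with independent uniform messages. In this section $X_k,Y_k,V_k,W_k$ denote entire blocks, so each level has entropy at most $n$. Define
$$\bar I=\frac1{Kn}\sum_kI(X_k;Y_k),\qquad h_X=\frac1{Kn}\sum_kH(X_k),\qquad h_W=\frac1{Kn}\sum_kH(W_k).$$
By Fano's inequality, it suffices to bound $\bar I$ by each term of (2). Since $W_k$ omits only $b$ levels of $X_k$,
$$\bar I\le h_X\le h_W+b.\tag{4}$$

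### A. The bounds $\mathcal V(\alpha)$ and $\mathcal V(\alpha-\beta)$

Let $S_k=V_{k+1}+W_{k-1}$. The inputs are independent, so
$$I(X_k;Y_k)=H(Y_k)-H(S_k).$$
We have $H(Y_k)\le n(N+a)$ and $H(S_k)\ge H(S_k\mid W_{k-1})=H(X_{k+1})$. Averaging over $k$ gives $\bar I\le N+a-h_X$. By (4), $2\bar I\le N+a$.

Next, on the levels from $s+m=\max\{s,N\}$ upward, $Y_k$ agrees with $V_{k+1}$ and is a function of $W_{k+1}$. Also, $S_k$ together with the $m$ overlapping levels of $V_{k+1}$ determines both $X_{k+1}$ and $W_{k-1}$. Hence
$$\begin{aligned}
H(Y_k)&\le H(W_{k+1})+n(s+m),\\
H(S_k)&\ge H(X_{k+1})+H(W_{k-1})-nm.
\end{aligned}$$
The $W$ terms cancel on averaging, leaving $\bar I\le s+2m-h_X$. By (4), $2\bar I\le s+2m$.

### B. The bounds $\mathcal V(\beta)$ and $\mathcal V(2\beta)$

Revealing $X_{k+1}$ to receiver $k$ gives
$$I(X_k;Y_k)\le I(X_k;Y_k\mid X_{k+1})=H(X_k+W_{k-1})-H(W_{k-1}).$$
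The signal $X_k+W_{k-1}$ occupies $N$ levels, so $\bar I\le N-h_W$. By (4), $2\bar I\le N+b$.

On the levels from $\max\{b,N-b\}$ upward, the same signal agrees with $X_k$ and is a function of $W_k$. Thus
$$H(X_k+W_{k-1})\le H(W_k)+n\max\{b,N-b\},$$
and averaging gives $\bar I\le\max\{b,N-b\}$. This proves $R_{\rm sym}\le R^*$.

## V. Achievability Proof

### A. Random linear codes

Let $q=2^\nu$. We code over $2\nu$ channel uses and regard the bits sent on one level as an element of $\mathbb F_q^2$. The channel equation is unchanged, since it only shifts and adds levels. Having two field symbols per level allows half-integer rates.

Let $r\ge0$ be a multiple of $\frac12$, and let $A$ be a set of levels. A *random code of rate $r$ on $A$* is a uniformly chosen $\mathbb F_q$-linear map $\mathbf G$ from $\mathbb F_q^{2r}$ to the space of signals supported on $A$. Its input carries $r$ bits per channel use. Shifting the output, or keeping only some of its levels, gives a random code of the same rate on the resulting set of levels.

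The following lemma is a linear form of the standard multiple access coding argument [12].

*Lemma 1:* Let $\mathbf G_1,\dots,\mathbf G_t$ be independent random codes of rates $r_1,\dots,r_t$ on $A_1,\dots,A_t$. Suppose that
$$\sum_{i\in J}r_i\le\Big|\bigcup_{i\in J}A_i\Big|\qquad\text{for every }J\subseteq\{1,\dots,t\}.\tag{5}$$
Then the map $(u_1,\dots,u_t)\mapsto\sum_i\mathbf G_iu_i$ is injective, except with probability at most $(2^t-1)/(q-1)$.

*Proof:* Fix a nonempty $J$ and a tuple with $u_i\ne0$ exactly for $i\in J$. Its image is uniform over the signals supported on $\bigcup_{i\in J}A_i$, so it vanishes with probability $q^{-2|\bigcup_{i\in J}A_i|}$. There are at most $q^{2\sum_{i\in J}r_i}$ such tuples. By (5), the expected number of nonzero tuples in the kernel is at most $2^t-1$. A nontrivial kernel contains at least $q-1$ of them, and Markov's inequality gives the claim. ∎

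In both schemes below, each receiver applies Lemma 1 twice, with $t\le4$. By the union bound, for large $q$ there is a choice of codes for which all $2K$ applications succeed. It therefore suffices to check (5) in each application.

### B. The case $a\le b$

Here $m\le b$ by (1), and $\ell=\min\{a,m\}$. Set
$$\rho=\frac{m+\ell}2,\qquad p=R^*-2\rho,$$
so that (3) reads $R^*=\min\{\max\{b,N-b\},\,s/2+\rho\}$. We have $p\ge0$. This is clear if $m=0$. Otherwise it follows from $2\rho\le m+a=N-b$ and $2\rho\le m+a\le s$.

*Encoding.* For every $k$, independently draw a code $\mathbf G_k$ of rate $\rho$ on $[0,m)$ and a code $\mathbf P_k$ of rate $p$ on $[0,b)$. Sender $k$ splits its message into three parts and transmits
$$X_k=\mathbf G_ku_k+\mathbf P_kv_k+\mathbf U^s\mathbf G_{k+2}w_k .$$
The last term is supported on $[s,s+m)\subseteq[0,N)$, so this is a valid input. Its rate is $2\rho+p=R^*$.

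*Decoding.* The down-shift removes the first two terms, so $W_{k-1}=\mathbf U^a\mathbf G_{k+1}w_{k-1}$. This uses the same code and the same levels as the first term of $V_{k+1}$. Consequently $Y_k=L_k+\mathbf U^sT_k$, where
$$\begin{aligned}
L_k&=\mathbf G_ku_k+\mathbf P_kv_k+\mathbf U^a\mathbf G_{k+1}(u_{k+1}+w_{k-1})+\mathbf U^a\mathbf P_{k+1}v_{k+1},\\
T_k&=\mathbf G_{k+2}w_k+\mathbf U^a\mathbf G_{k+3}w_{k+1}.
\end{aligned}$$
Since $L_k$ is supported on $[0,s)$, the receiver sees $L_k$ and $T_k$ separately.

The four codes in $L_k$ are independent, and they lie on $[0,m)$, $[0,b)$, $[a,a+m)$, and $[a,s)$. Each $\mathbf G$ interval is contained in the $\mathbf P$ interval of the same index. In checking (5), we may therefore assume that a set containing a $\mathbf P$ code also contains the corresponding $\mathbf G$ code. This leaves six inequalities.

| | Codes selected | Condition (5) |
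|---|---|---|
| (i) | one $\mathbf G$ | $\rho\le m$ |
| (ii) | both $\mathbf G$'s | $2\rho\le m+\ell$ |
| (iii) | $\mathbf G$ and $\mathbf P$ of one index | $R^*-\rho\le b$ |
| (iv) | all four | $2(R^*-\rho)\le s$ |
| (v) | all but $\mathbf P_{k+1}$ | $R^*\le\max\{b,a+m\}$ |
| (vi) | all but $\mathbf P_k$ | $R^*\le b+\ell$ |

Inequalities (i) and (ii) follow from the definition of $\rho$. Inequalities (iii) and (iv) follow from $R^*-\rho\le s/2\le b$. Inequality (v) follows from (3) and $N-b\le a+m$. For (vi), note that $a+m=\max\{a,m\}+\ell\le b+\ell$, so (3) gives
$$2R^*\le(a+m)+(b+\ell)\le2(b+\ell).$$
Thus $L_k$ determines $u_k$ and $v_k$.

The two codes in $T_k$ are independent, have rate $\rho$, and lie on $[0,m)$ and $[a,a+m)$. For them, (5) consists of (i) and (ii). Thus $T_k$ determines $w_k$, and the receiver has its whole message.

### C. The case $a>b$

Here $m\le a$ by (1), and $\ell=\min\{b,m\}$. Set
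$$f=(a-b)+(m-\ell),\qquad c=\min\{f/2,\ (N-2b)^+\}.$$
Since $m-\ell=(m-b)^+\le a-b$, we have $c\le a-b$.

*Encoding.* For every $k$, independently draw a code $\mathbf G_k$ of rate $c$ on $[0,N)$. Sender $k$ places uncoded message symbols on the levels $[0,b)\cup[s,s+\ell)\subseteq[0,N)$ and adds a codeword $\mathbf G_ku_k$. By (3), its rate is
$$b+\ell+c=\min\Big\{\frac{s+m+\ell}2,\ \ell+\max\{b,N-b\}\Big\}\ge R^*.$$

*Decoding.* At receiver $k$, the uncoded symbols fall in the four intervals
$$[0,b),\qquad[a,s),\qquad[s,s+\ell),\qquad[s+a,s+a+\ell).\tag{6}$$
These are disjoint, because $\ell\le b<a$. The symbols of sender $k$ occupy the first and third. Those of sender $k+1$ occupy the second and fourth. Those of sender $k-1$ that survive the down-shift occupy $[a,a+\ell)$, inside the second. The receiver can therefore read its own uncoded symbols once it has decoded and subtracted the three codewords. It decodes them in two steps, using only the levels outside (6), which we call *free*.

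*1. Levels $[N,N+a)$.* Only sender $k+1$ reaches these levels. At most one interval of (6) meets them: the second if $m=0$, and the fourth if $m>0$. Each interval has at most $b$ levels, so at least $a-b\ge c$ of these levels are free. Lemma 1 with $t=1$ recovers $u_{k+1}$, and the receiver subtracts $\mathbf U^a\mathbf G_{k+1}u_{k+1}$.

*2. Levels $[0,N)$.* Since $m\le a$, the free levels here are $[b,a)\cup[s+\ell,s+m)$, and there are $f\ge2c$ of them. What remains on them is $\mathbf G_ku_k+\mathbf D^b\mathbf G_{k-1}u_{k-1}$. The first code covers all $f$ levels. The second covers at least $[b,\min\{a,N-b\})$, which has $\min\{a-b,(N-2b)^+\}\ge c$ levels. Lemma 1 with $t=2$ recovers $u_k$ and $u_{k-1}$.

Hence $R_{\rm sym}\ge R^*$ in both cases, and Theorem 1 is proved. ∎

*Remark 1:* The probability that some application of Lemma 1 fails is at most $18K/(q-1)$. For $K=3$ we may take $q=64$. Under the hypothesis of Theorem 1, the three-pair sum capacity is thus attained with zero error by linear codes over twelve channel uses, for every $N$.

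*Remark 2:* The theorem includes the edges $\alpha=1$, $\beta\le\frac12$ and $\beta=1$, $\alpha\ge\frac32$. There one interferer arrives unshifted. If all senders used the same encoder, as in [5], exchanging that interferer's message with the desired one would leave the output unchanged. These edges therefore require sender-dependent codes, which the proof above supplies without a separate argument.

## References

[1] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, pp. 5534–5562, 2008.

[2] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "A deterministic approach to wireless relay networks," in *Proc. Allerton Conf.*, 2007.

[3] G. Bresler and D. Tse, "The two-user Gaussian interference channel: a deterministic view," *Eur. Trans. Telecommun.*, vol. 19, no. 4, pp. 333–354, 2008.

[4] S. A. Jafar and S. Vishwanath, "Generalized degrees of freedom of the symmetric $K$ user Gaussian interference channel," arXiv:0804.4489.

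[5] B. Bandemer, G. Vazquez-Vilar, and A. El Gamal, "On the sum capacity of a class of cyclically symmetric deterministic interference channels," arXiv:0901.4068.

[6] B. Bandemer and A. El Gamal, "Interference decoding for deterministic channels," arXiv:1001.4588.

[7] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, pp. 49–60, 1981.

[8] X. Xu, Y. Zeng, Y. L. Guan, and T. Ho, "On the capacity region of two-user linear deterministic interference channel and its application to multi-session network coding," arXiv:1207.1986.

[9] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," arXiv:0809.3554.

[10] A. Padakandla, A. G. Sahebi, and S. S. Pradhan, "An achievable rate region for the 3-user interference channel based on coset codes," arXiv:1403.4583.

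[11] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, pp. 343–346, 1982.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
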